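# Lowering the Arity of $k$-Safety Hyperproperties with Auxiliary Propositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical automaton of a regular $k$-safety hyperproperty reads the least number of traces needed to witness a violation. We ask whether this arity drops when traces may be annotated with finitely many auxiliary propositions. One proposition reduces every $k$-safety hyperproperty to a 2-safety hyperproperty, if the latter may be non-regular and may detect violations exponentially late.

We determine exactly when this price must be paid for *pointwise policies*, which relate the inputs of terminating runs letter by letter and constrain their finite-valued results. Each such policy has a computable width $w$. It reduces to a regular $w$-safety hyperproperty with no delay. Every reduction to a safety hyperproperty of smaller arity is non-regular and needs $2^{\Omega(n)}$ steps to detect some violation of length $n$. Bounded leakage has width two, transitivity has width three, and $k$-wise quorum intersection has width $k$. Liveness conditions on the annotations lower the arity of transitivity to two, but do not lower that of quorum intersection in the $\omega$-regular setting.

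**Index Terms:** Hyperproperties, Automata, Auxiliary variables, Lower bounds.

## I. Introduction

A hyperproperty is $k$-safety if every violation is visible on finite prefixes of at most $k$ traces [1]. Noninterference needs two traces, and transitivity of a comparator needs three. Finkbeiner, Haas, and Torfah [2] gave regular $k$-safety hyperproperties a canonical automaton, which minimizes first the number of traces it reads and then the number of states. The arity dominates the cost of their constructions: making a deterministic automaton with $N$ states tight and permutation-complete takes up to $N^{k^k}$ states.

Their minimal arity refers to a fixed alphabet. In verification, however, one routinely enlarges the alphabet with auxiliary variables, and this can lower the arity. Consider a program with $k$ possible results, and the policy that no public input leads to all of them. A violation consists of $k$ runs. Now let each run announce a result that never occurs for its public input. It suffices to check that runs with the same public input make the same announcement, and that no run produces the result it announces. These checks involve only two runs.

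How far can auxiliary propositions lower the arity? We call a hyperproperty over an enlarged alphabet a *lift* of $\mathbf S$ if erasing the annotations yields exactly $\mathbf S$. Every $k$-safety hyperproperty has a 2-safety lift, because each trace can slowly spell out the whole system. That lift need not be regular, and it may take exponentially many steps to expose a violation of length $n$.

Our main result shows, for the class of pointwise policies, that there is a sharp threshold below which nothing essentially better is possible. A pointwise policy forbids certain combinations of results, from a finite set, on runs whose inputs are related letter by letter. We define its width $w$ by splitting these relations at single traces. At arity $w$ there is a regular lift that detects violations immediately. Below $w$, every safety lift has exponential detection time, and none is regular.

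The lower bound places no computational restriction on the lift, and annotations may depend on the entire system, including its future. The proof is information-theoretic. We annotate a random system, reveal a small part of it, and show that the remaining annotations are so nearly independent that they can be recombined into a violation which passes every check.

Section II fixes notation, and Section III introduces lifts. Section IV proves a lower bound for arbitrary $k$-safety hyperproperties that contain a suitable hypergraph. Section V classifies the pointwise policies. Section VI examines lifts with liveness conditions, and Section VII discusses related work.

## II. Background

### A. Hyperproperties

Alphabets are finite, and $[k]=\{1,\dots,k\}$. For a trace $t\in\Sigma^\omega$, let $t[..n]$ be its prefix of length $n$. For a set of traces, let $T[..n]=\{t[..n]\mid t\in T\}$. A *hyperproperty* $\mathbf S$ is a set of sets of traces. We assume that $\mathbf S$ is nonempty.

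A finite set $B\subseteq\Sigma^*$ is a *prefix* of $T$ if each of its words is a prefix of a trace in $T$. It is a *bad prefix* for $\mathbf S$ if it is a prefix of no member of $\mathbf S$. The hyperproperty is *$k$-safety* if every $T\notin\mathbf S$ has a bad prefix with at most $k$ words. The least such $k\ge1$ is its *arity*. A $k$-safety hyperproperty is closed under subsets, and every violating set has a violating subset of at most $k$ traces.

### B. Bad-prefix automata

We read a $k$-tuple of traces as a word over $\Sigma^k$, whose letters we call *columns*. A deterministic finite automaton over $\Sigma^k$ is a *$k$-bad-prefix automaton* for $\mathbf S$ if $T\notin\mathbf S$ holds exactly when it accepts a prefix of some tuple in $T^k$. A $k$-safety hyperproperty with such an automaton is *regular*.

The definition in [2] also admits automata of another arity $k'$. Running such an automaton on all $k'$-tuples formed from $k$ traces gives one of arity $k$.

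### C. Entropy

We write $\mathrm H$, $\mathrm I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy, with natural logarithms. Besides the chain rule [3], we use three standard facts.

- **(E1)** If $Y_1,\dots,Y_m$ are independent, then $\sum_i\mathrm I(Y_i;Z)\le\mathrm H(Z)$.
- **(E2)** For $r\le p$, the relative entropy of Bernoulli$(r)$ with respect to Bernoulli$(p)$ is at least $(p-r)^2/(2p)$.
- **(E3)** If $\mu(N)=0$, then $\mathrm{KL}(\mu\|\nu)\ge-\ln(1-\nu(N))\ge\nu(N)$.

## III. Lifts of $k$-Safety Hyperproperties

An *annotated trace* is a word over $\Sigma\times\Gamma$, for a finite auxiliary alphabet $\Gamma$. Its $\Gamma$-component is its *annotation*. The projection $\mathrm{pr}$ erases annotations.

**Definition 1 (Lift).** A hyperproperty $\mathbf S'$ over $\Sigma\times\Gamma$ is a *lift* of $\mathbf S$ if
$$\mathbf S=\{\mathrm{pr}(T')\mid T'\in\mathbf S'\}.$$
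It is a *$j$-lift* if it is also $j$-safety.

Thus every correct system has an acceptable annotation, and no incorrect system has one. We also measure how long an annotation can conceal a violation.

**Definition 2 (Detection time).** Let $\mathbf S$ have arity $k$. A $j$-lift $\mathbf S'$ has *detection time* $d:\mathbb N\to\mathbb N$ if the following holds for every $n$ and every set $T'$ of at most $k$ annotated traces. If $\mathrm{pr}(T')[..n]$ is a bad prefix for $\mathbf S$, then $T'[..d(n)]$ contains a bad prefix for $\mathbf S'$ with at most $j$ words.

**Lemma 1.** *Every regular $j$-lift of a $k$-safety hyperproperty has detection time $n+c$, for some constant $c$.*

*Proof.* Take a $j$-bad-prefix automaton for the lift with $N$ states, and let $c=N^{k^j}$. Let $T'$ have at most $k$ traces, with $\mathrm{pr}(T')[..n]$ bad. Run one copy of the automaton on each $j$-tuple from $T'$. If a copy accepts within $n+c$ steps, its traces supply the required bad prefix.

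Otherwise, the vector of states repeats at two times between $n$ and $n+c$. Repeating that segment forever gives a set $T''$ with $T''[..n]=T'[..n]$ on which no copy ever accepts. Then $T''\in\mathbf S'$, so $\mathrm{pr}(T'')\in\mathbf S$, although this set has a bad prefix. ∎

Without regularity, two traces always suffice.

**Theorem 1.** *Every $k$-safety hyperproperty over an alphabet $\Sigma$ with $|\Sigma|\ge2$ has a 2-lift with $\Gamma=\{0,1\}$ and detection time $2|\Sigma|^n$.*

*Proof.* For a set $U$ of traces, let $\mathrm{code}(U)$ be the concatenation of the characteristic vectors of $U[..1]\subseteq\Sigma$, $U[..2]\subseteq\Sigma^2$, and so on. The first $n$ vectors have total length $L_n$, where $n\le L_n\le2|\Sigma|^n$. Put $T'$ in $\mathbf S'$ if

1. all its traces have the same annotation, and
2. for each $(t,\gamma)\in T'$ and each $n$, some $U\in\mathbf S$ satisfies $\gamma[..L_n]=\mathrm{code}(U)[..L_n]$ and $t[..n]\in U[..n]$.

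A failure of the first condition is visible on two finite prefixes. A failure of the second at $n$ is visible on one prefix of length $L_n$. So $\mathbf S'$ is 2-safety. Each $T\in\mathbf S$ is the projection of $T\times\{\mathrm{code}(T)\}\in\mathbf S'$.

Now let $T'$ be any set for which $\mathrm{pr}(T')[..n]$ is bad. Suppose that its annotations agree up to $L_n$ and that the second condition holds at $n$. The witnesses $U$ then share the same set $U[..n]$, which contains $\mathrm{pr}(T')[..n]$. This contradicts $U\in\mathbf S$. Hence a condition fails within $L_n$ steps, which gives the detection time. It also shows that no member of $\mathbf S'$ projects to a set $T\notin\mathbf S$, since $T[..n]$ is bad for some $n$. ∎

## IV. A Lower Bound on Detection Time

### A. Labeling independent sets

A finite nonempty hypergraph $\mathcal H=(V,E)$ is *$w$-uniform* if every edge has $w$ vertices, and *$s$-regular* if every vertex lies in $s$ edges. It is *linear* if distinct edges share at most one vertex. A set of vertices is *independent* if it contains no edge.

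Edges will represent violations, and labels will represent prefixes of annotations.

**Definition 3 (Labeling scheme).** A *labeling scheme* over a finite set $D$ assigns a map $c_U:U\to D$ to every independent set $U$. A map from a set of vertices to $D$ *occurs* if it is a restriction of some $c_U$. The scheme is *sound* if, for every edge $e$ and every $a:e\to D$, there is a vertex $v\in e$ such that $a|_{e\setminus\{v\}}$ does not occur.

**Lemma 2.** *For each $w\ge3$ there are $c_w>0$ and $s_w$ such that every sound labeling scheme for a linear, $w$-uniform, $s$-regular hypergraph with $s\ge s_w$ satisfies*
$$\ln|D|\ge c_w\,s^{1/(w(w-1))}.$$

*Proof.* Set
$$p=(16ws)^{-1/(w-1)},\qquad b=1+\ln\frac{|D|+1}{p},\qquad \eta=\frac1{128wb}.$$
Let $R$ contain each vertex independently with probability $p$, and let $Y_v$ be the indicator of $v\in R$. Obtain an independent set $U$ from $R$ by deleting all vertices of all edges contained in $R$. Using two new symbols $\bot$ and $*$, define
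$$X_v=\begin{cases}\bot&v\notin R,\\ *&v\in R\setminus U,\\ c_U(v)&v\in U.\end{cases}$$
Since $\mathrm H(Y_v)\le p(1+\ln(1/p))$, we have
$$\mathrm H(X_v)\le pb,\qquad \Pr[X_v=*]\le sp^w=\frac p{16w}.\tag{1}$$

We write $X_J$ for $(X_v)_{v\in J}$. Independently of $R$, let $W$ contain each vertex independently with probability $\theta$. These are the vertices whose values we reveal. All entropies below are computed for fixed $W$, and $\mathbb E_W$ averages over $W$. Define
$$f(\theta)=\sum_u\mathbb E_W\,\mathrm H(X_u\mid X_{W\setminus\{u\}}),\qquad
M_{uv}(\theta)=\mathbb E_W\,\mathrm I(X_u;X_v\mid X_{W\setminus\{u,v\}}).$$
The function $f$ is a polynomial, and $0\le f\le|V|pb$ on $[0,1]$. Differentiating with respect to each vertex's inclusion probability gives $f'(\theta)=-\sum_{u\ne v}M_{uv}(\theta)$, where the sum is over ordered pairs. By the mean value theorem, we can fix $\theta\in[\eta,2\eta]$ with
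$$\sum_{u\ne v}M_{uv}(\theta)\le\frac{|V|pb}{\eta}.\tag{2}$$
Note that $\theta\le1/2$.

Choose an edge $e$ uniformly and independently, and observe $W$ and $X_{W\setminus e}$. Let $\mu$ be the resulting conditional distribution of $X_e$. Let $\mu_v$, for $v\in e$, be its marginals, and let $\nu$ be their product. We bound the probabilities of three events.

*Step 1: the values on $e$ are nearly independent.* Fix $W$ and $e=\{v_1,\dots,v_w\}$. By the chain rule, the mean of $\mathrm{KL}(\mu\|\nu)$ is
$$\sum_{h<i}\mathrm I(X_{v_i};X_{v_h}\mid X_{W\setminus e},X_{v_1},\dots,X_{v_{h-1}}).$$
The event $W\cap(e\setminus\{v_h,v_i\})=\{v_1,\dots,v_{h-1}\}$ is independent of $W\setminus e$ and has probability at least $\eta^{w-2}$. Averaged over $W$, the term for $(h,i)$ is therefore at most $\eta^{-(w-2)}M_{v_iv_h}(\theta)$.

By linearity, each pair of vertices lies in at most one edge. Using $|E|=|V|s/w$ and (2), we obtain
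$$\mathbb E\,\mathrm{KL}(\mu\|\nu)\le\delta:=\frac{wpb}{s\,\eta^{w-1}}.$$
Hence $\mathrm{KL}(\mu\|\nu)>4\delta$ with probability at most $1/4$.

*Step 2: the vertices of $e$ keep their chance of being in $R$.* For fixed $W$, (E1) and (1) give $\sum_{v\notin W}\mathrm I(Y_v;X_W)\le|W|pb$. Averaging over $W$ yields
$$(1-\theta)\sum_v\mathbb E_W\,\mathrm I(Y_v;X_{W\setminus\{v\}})\le\theta|V|pb.$$
Since $\mathcal H$ is regular and $W\setminus e\subseteq W\setminus\{v\}$ for $v\in e$, it follows that
$$\mathbb E_{e,W}\sum_{v\in e}\mathrm I(Y_v;X_{W\setminus e})\le2w\theta pb\le\frac p{32}.$$
Each summand is the mean relative entropy of Bernoulli$(1-\mu_v(\bot))$ with respect to Bernoulli$(p)$. By (E2), that relative entropy is at least $p/8$ when $1-\mu_v(\bot)\le p/2$. So the probability that some $v\in e$ has $1-\mu_v(\bot)\le p/2$ is at most $1/4$.

*Step 3: deletions remain rare.* By (1), the mean of $\sum_{v\in e}\mu_v(*)$ is at most $p/16$. So the probability that some $v\in e$ has $\mu_v(*)\ge p/4$ is at most $1/4$.

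*Step 4: recombining the labels.* Fix an edge and an observation that avoid all three events. Then
$$\mathrm{KL}(\mu\|\nu)\le4\delta,\qquad \mu_v(D)\ge p/4\quad\text{for all }v\in e.$$
For $v\in e$, let $N_v$ be the set of outcomes whose restriction to $e\setminus\{v\}$ has all its values in $D$ but does not occur. By the definition of $X$, we have $\mu(N_v)=0$. Hence $\nu(N_v)\le4\delta$ by (E3).

Draw $a:e\to D$ by choosing each $a(v)$ independently from $\mu_v$ conditioned on $D$. The restriction $a|_{e\setminus\{v\}}$ fails to occur with probability
$$\frac{\nu(N_v)}{\prod_{u\in e\setminus\{v\}}\mu_u(D)}\le4\delta\,(4/p)^{w-1}.$$
By soundness, one of these $w$ events always happens. Since $sp^{w-1}=1/(16w)$,
$$1\le4w\delta\,(4/p)^{w-1}=16\cdot4^w w^3(128w)^{w-1}\,p\,b^w.$$
Thus $b=\Omega(p^{-1/w})=\Omega(s^{1/(w(w-1))})$, with constants depending only on $w$. The claim follows from $b=\ln|D|+O(\ln s)$. ∎

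### B. From labels to annotations

**Definition 4 (Containing a hypergraph).** A hyperproperty $\mathbf S$ of arity $k$ *contains $\mathcal H$ at depth $n$* if there are trace sets $(B_v)_{v\in V}$ such that, writing $B_J=\bigcup_{v\in J}B_v$,

1. $B_U\in\mathbf S$ for every independent set $U$, and
2. for every edge $e$, we have $|B_e|\le k$, and $B_e[..n]$ is a bad prefix for $\mathbf S$.

**Theorem 2.** *Let $\mathbf S$ have arity $k$ and contain a linear, $w$-uniform, $s$-regular hypergraph at depth $n$, where $w\ge3$ and $s\ge s_w$. If $j<w$ and a $j$-lift of $\mathbf S$ with auxiliary alphabet $\Gamma$ has detection time $d$, then*
$$k\,d(n)\ln|\Gamma|\ge c_w\,s^{1/(w(w-1))}.$$

*Proof.* For each independent set $U$, choose a member $T'_U$ of the lift that projects to $B_U$. For each trace of $B_U$, choose one annotation that it has in $T'_U$. Let $c_U(v)$ list the first $d(n)$ letters of the annotations of the traces in $B_v$, in a fixed order. Every vertex lies in an edge, so $|B_v|\le k$. After padding, this is a labeling scheme over $D=\Gamma^{kd(n)}$. By Lemma 2, it suffices to show that the scheme is sound.

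Let $e$ be an edge and let $a:e\to D$. For each $t\in B_e$, choose $v(t)\in e$ with $t\in B_{v(t)}$. Give $t$ an annotation that begins with the word listed for it in $a(v(t))$. By Definition 2, the length-$d(n)$ prefixes of at most $j$ of these annotated traces form a bad prefix for the lift.

Since $j<w$, some $v\in e$ differs from $v(t)$ for all these traces $t$. If $a|_{e\setminus\{v\}}$ were a restriction of $c_U$, the bad prefix would be a prefix of $T'_U$. This is impossible. ∎

## V. Lifts of Pointwise Policies

### A. Pointwise policies

Let $\Sigma$ be the disjoint union of a nonempty set $A$ of input letters and a nonempty set $F$ of results. A trace that begins with $xf$, where $x\in A^*$ and $f\in F$, has *input* $x$ and *result* $f$. Words $(x_i)_{i\in K}$ *match* a relation $P\subseteq A^K$ if they have equal length and all their columns lie in $P$.

**Definition 5 (Pointwise policy).** A *clause* of size $k$ is a pair $C=(P,q)$ with $\emptyset\ne P\subseteq A^k$ and $q\in F^k$. A tuple of traces *violates* $C$ if its results are $q$ and its inputs match $P$. A *pointwise policy* $\Phi$ is a finite nonempty set of clauses. The hyperproperty $\mathbf S_\Phi$ consists of the trace sets in which no tuple violates a clause.

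In HyperLTL, a clause is the formula $\forall\pi_1\dots\forall\pi_k.\ \neg(P\mathbin{\mathsf U}q)$, where $P$ and $q$ are read as propositional conditions on a column. Each $\mathbf S_\Phi$ is regular.

**Example 1.**

- *Bounded leakage.* Input letters have a public and a secret component, and $2\le k\le|F|$. Let $P$ require $k$ letters to have equal public components. Take one clause for each $k$-element subset of $F$, listed in a fixed order. The policy allows fewer than $k$ results per public input. For $k=2$, it is noninterference for terminating runs.
- *Transitivity.* Let $A=\{0,1\}^2$, so that an input is a pair of bit strings to be compared. Take $P=\{((x,y),(y,z),(x,z))\mid x,y,z\in\{0,1\}\}$ and $q=(\mathsf{yes},\mathsf{yes},\mathsf{no})$.
- *$k$-wise quorum intersection.* Let $k\ge2$, $A=\{0,1\}$, $F=\{\#\}$, and $P=A^k\setminus\{(1,\dots,1)\}$. Inputs are characteristic vectors of sets. The policy requires any $k$ inputs of equal length to have a common element.

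### B. Removing redundant traces

We first minimize policies in the way Chandra and Merlin minimize conjunctive queries [4]. A *homomorphism* from a clause $C'=(P',q')$ of size $k'$ to a clause $C=(P,q)$ of size $k$ is a map $\varsigma:[k']\to[k]$ such that $q\circ\varsigma=q'$ and $a\circ\varsigma\in P'$ for all $a\in P$. If a tuple $t$ violates $C$, then $t\circ\varsigma$ violates $C'$. A policy is *reduced* if every homomorphism between its clauses is a bijection from a clause to itself.

Every policy can be reduced effectively without changing $\mathbf S_\Phi$. If there is a homomorphism from $C'$ to a different clause $C$, delete $C$. If there is a non-bijective homomorphism from $C$ to itself, replace $C$ by its projection onto the image. A violation of $C$ restricts to a violation of that projection, and the homomorphism gives the converse. Both steps decrease the total size.

Fix a clause $C=(P,q)$ of size $k$. Choose words $\tau_1,\dots,\tau_k$ of length $|P|$ whose columns enumerate $P$. A trace has *role* $i$ if its input begins with $\tau_i$ and its result is $q_i$.

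**Lemma 3.** *Let $C$ belong to a reduced policy $\Phi$. Suppose that $t=(t_1,\dots,t_{k'})$ violates $C'\in\Phi$, and that each $t_h$ has role $\varsigma(h)$. Then $C'=C$, the map $\varsigma$ is bijective, and $t\circ\varsigma^{-1}$ violates $C$.*

*Proof.* The first $|P|$ columns of $t$ are the tuples $a\circ\varsigma$ for $a\in P$, and its results are $q\circ\varsigma$. So $\varsigma$ is a homomorphism from $C'$ to $C$. As $\Phi$ is reduced, $C'=C$ and $\varsigma$ is a permutation. Its inverse is a power of $\varsigma$ and hence also a homomorphism. ∎

In particular, the set $\{\tau_iq_i^\omega\mid i\in[k]\}$ violates $\Phi$, but none of its subsets with fewer than $k$ traces does. The arity of a reduced policy is therefore the largest size of a clause.

### C. Width

Let $P_K$ denote the projection of $P$ onto $K\subseteq[k]$. A *cut* of $K$ is a pair $(I,J)$ with $I\cup J=K$, $|I\cap J|=1$, and $|I|,|J|\ge2$, such that
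$$P_K=\{a\in A^K\mid a|_I\in P_I\text{ and }a|_J\in P_J\}.$$
The two sides of a cut interact only through one trace.

**Definition 6 (Width).** To *decompose* a clause of size $k$, start with the family $\{[k]\}$. As long as a member has a cut, replace it by the two sides of one of its cuts. The final members are the *blocks*. Given a decomposition of every clause of a reduced policy, its *width* is the largest size of a block.

The width is computable. Theorem 3 will show that it does not depend on the chosen cuts.

**Lemma 4.** *Every decomposition of a clause $(P,q)$ of size $k$ has the following properties.*

1. *A tuple $a$ lies in $P$ if and only if $a|_K\in P_K$ for all blocks $K$.*
2. *The incidence graph of coordinates and blocks is a tree.*
3. *For each block $K$, there are maps $\rho:[k]\to K$ and $f_1,\dots,f_k:A\to A$, with $\rho(h)=h$ and $f_h=\mathrm{id}$ for $h\in K$, such that $(f_h(a_{\rho(h)}))_{h\in[k]}\in P$ for all $a\in P_K$.*

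*Proof.* All three properties hold for the family $\{[k]\}$. Suppose that $K$ is replaced by a cut $(I,J)$ with $I\cap J=\{l\}$. The first property is preserved by the definition of a cut. The incidence graph stays connected and gains one node and one edge, so it remains a tree.

For the third property, choose for each letter that appears in coordinate $l$ of $P$ a tuple of $P_J$ with that letter at $l$. These choices extend each $a\in P_I$ to a tuple of $P_K$, and every new coordinate is a function of $a_l$ alone. Composing with the maps for $K$ gives the maps for $I$. The case of $J$ is symmetric. ∎

### D. Constructing a lift

Each trace will name a block that it blames for not being part of a violation.

**Lemma 5.** *If a reduced pointwise policy $\Phi$ has width $w$, then $\mathbf S_\Phi$ has a regular $w$-lift with detection time $n$.*

*Proof.* A letter of $\Gamma$ names, for each clause and each of its coordinates $i$, a block containing $i$. Only the annotation at the position of the result is used. For each clause $(P,q)$ and each of its blocks $K$, the lift forbids the tuples $(t_i)_{i\in K}$ such that

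- the inputs match $P_K$, and
- each $t_i$ has result $q_i$ and names $K$ for coordinate $i$.

This is a regular $w$-safety hyperproperty.

Consider an annotated violation of a clause with $k$ coordinates and $m$ blocks. The incidence tree has $k+m-1$ edges. The names select $k$ of them, one at each coordinate. Only $m-1$ edges remain, so some block has all its edges selected. That block gives a forbidden tuple. Thus every member of the lift projects into $\mathbf S_\Phi$.

This also gives the detection time. A bad prefix of length $n$ for $\mathbf S_\Phi$ contains a violation within its $n$ letters, because extending its words by input letters creates no new results.

It remains to annotate a set $T\in\mathbf S_\Phi$. Treat each clause separately, and root its incidence tree at a block. We define completeness from the leaves upward. A child block $K$ of coordinate $i$ *supports* a trace $t\in T$ if there is a tuple $(t_h)_{h\in K}$ from $T$ with $t_i=t$, whose inputs match $P_K$, and in which each $t_h$ with $h\ne i$ is complete at $h$. A trace is *complete at $i$* if it has result $q_i$ and every child block of $i$ supports it.

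If $t$ has result $q_i$ but is not complete at $i$, let it name a child block that does not support it. Otherwise let it name the parent of $i$.

Suppose that there is a forbidden tuple for a block $K$. For every child $h$ of $K$, the trace $t_h$ has result $q_h$ and names the parent of $h$, so it is complete at $h$. If $K$ has a parent $i$, then $K$ supports $t_i$, and $t_i$ would not have named it. If $K$ is the root, unfolding completeness gives a $k$-tuple from $T$ with results $q$ whose inputs match on every block. By Lemma 4, this tuple violates the clause, contrary to $T\in\mathbf S_\Phi$. ∎

### E. Optimality

We now show that the absence of a cut always produces the hypergraph needed in Theorem 2.

**Lemma 6.** *Suppose that a clause $C=(P,q)$ of a reduced pointwise policy $\Phi$ has a block of size $w\ge3$. For every $r\ge1$, the hyperproperty $\mathbf S_\Phi$ contains a linear, $w$-uniform, $2^r$-regular hypergraph at every depth $n\ge|P|+w|P|^2r+1$.*

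*Proof.* Let $C$ have size $k$, and rename coordinates so that the block is $K=[w]$. Consider the grid $Z^w$, where $Z=\{0,1\}^r$. A *line of direction $i$* is obtained by fixing every coordinate except the $i$th. The vertices of our hypergraph are the lines. Each point of the grid gives an edge, consisting of the $w$ lines through it. This hypergraph is linear, $w$-uniform, and $2^r$-regular.

*Encoding one bit.* Fix $l\in K$, and list all pairs $(a,a')\in P_K\times P_K$ with $a_l=a'_l$. For $i\in K$, let $g_i^{l,0}$ be the word of the letters $a_i$ along this list, and let $g_i^{l,1}$ be the word of the letters $a'_i$. These words have length at most $|P|^2$, and $g_l^{l,0}=g_l^{l,1}$. For bits $(\beta_i)_{i\in K}$, we claim that
$$(g_i^{l,\beta_i})_{i\in K}\text{ matches }P_K
\iff\text{the bits }\beta_i\text{ with }i\ne l\text{ are all equal}.\tag{3}$$
If these bits are equal, every column is one of the listed tuples. Otherwise, let $I=\{l\}\cup\{i\mid\beta_i=0\}$ and $J=\{l\}\cup\{i\mid\beta_i=1\}$. The columns are then exactly the tuples whose restrictions lie in $P_I$ and $P_J$. Since $(I,J)$ is not a cut, one of them lies outside $P_K$.

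*Encoding lines.* For a line $\ell$ of direction $i$, pick a point $z$ on it. Let $x_\ell$ be the concatenation of the words $g_i^{l,z_l[y]}$ over all $l\in K$ and $y\in[r]$, in a fixed order. Here $z_l[y]$ is the $y$th bit of $z_l$. The word $x_\ell$ does not depend on $z_i$, so it is well defined.

Let $\ell_1,\dots,\ell_w$ be lines of directions $1,\dots,w$. By (3), their words match $P_K$ exactly when, for every $l$, the lines $\ell_i$ with $i\ne l$ agree on coordinate $l$. In other words,
$$(x_{\ell_i})_{i\in K}\text{ matches }P_K
\iff\ell_1,\dots,\ell_w\text{ have a common point}.\tag{4}$$

*Building traces.* Take the maps $\rho$ and $f_h$ for $K$ from Lemma 4, and apply $f_h$ to words letter by letter. For a line $\ell$ of direction $i$, define
$$B_\ell=\{\tau_h\,f_h(x_\ell)\,q_h^\omega\mid h\in[k],\ \rho(h)=i\}.$$
An edge contributes one trace for each $h\in[k]$. By (4) and Lemma 4, these traces violate $C$ within $n$ letters. Since $k$ is at most the arity of $\mathbf S_\Phi$, the second condition of Definition 4 holds.

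Conversely, suppose that $B_U$ contains a violation of some clause. Write each of its traces as a member of some $B_\ell$ with $\ell\in U$, and assign it the corresponding role $h$. By Lemma 3, we can reorder the traces into a violation of $C$ whose $h$th trace was assigned role $h$. For $i\in K$, the $i$th trace then has input $\tau_ix_{\ell_i}$, where $\ell_i\in U$ has direction $i$. The words $x_{\ell_i}$ match $P_K$, so $U$ contains an edge by (4). This proves the first condition. ∎

**Theorem 3 (Lifts of pointwise policies).** *Let $\Phi$ be a reduced pointwise policy of width $w$.*

1. *$\mathbf S_\Phi$ has a regular $w$-lift with detection time $n$.*
2. *For $2\le j<w$, it has a $j$-lift with detection time $2^{O(n)}$. Every detection time of every $j$-lift is $2^{\Omega(n)}$, and no $j$-lift is regular.*
3. *If $w>1$, it has no 1-lift.*

*In particular, $w$ is the least $j$ for which $\mathbf S_\Phi$ has a regular $j$-lift.*

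*Proof.* The first part is Lemma 5. The upper bound in the second part is Theorem 1.

For the lower bound, take a clause $(P,q)$ with a block of size $w$, and apply Lemma 6 with
$$r=\left\lfloor\frac{n-|P|-1}{w|P|^2}\right\rfloor.$$
Theorem 2 gives $d(n)=\Omega(2^{r/(w(w-1))})=2^{\Omega(n)}$ for all sufficiently large $n$. By Lemma 1, the lift is not regular.

Finally, a 1-safety hyperproperty is closed under unions, and so is its projection. If $w>1$, some clause has size at least two. The violating set described after Lemma 3 is then a union of satisfying singletons. ∎

**Example 2.** The policies of Example 1 are reduced, and their widths are as follows.

- For bounded leakage, homomorphisms must preserve the distinct results, so they are identities. Equality of public components can be cut at any coordinate. The arity is $k$ and the width is 2.
- For transitivity, a homomorphism must fix the third trace, and then the shared strings force it to fix the other two. Any two traces share a string that the remaining trace does not see, so there is no cut. The width is 3.
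- For quorum intersection, a map $\varsigma$ that misses $i$ sends the tuple whose only zero is at $i$ to $(1,\dots,1)$. So every homomorphism is bijective. Every proper projection of $P$ is the full relation, so there is no cut. The width is $k$.

## VI. Lifts Beyond Safety

A lift of a safety hyperproperty could also impose liveness conditions on the annotations. Call a lift *$\omega$-regular of arity $j$* if it has the form $\{T'\mid (T')^j\subseteq L\}$ for an $\omega$-regular language $L$. This covers all HyperLTL formulas whose prefix consists of $j$ universal quantifiers. Such lifts can go below the width.

**Theorem 4.** *Transitivity has an $\omega$-regular lift of arity 2.*

*Proof.* For $1\le h<i\le3$, let $R_{hi}(t,t')$ mean that $t$ and $t'$ have results $q_h$ and $q_i$ and that their inputs match $P_{\{h,i\}}$. A triple violates transitivity exactly when its three pairs satisfy these relations. Use auxiliary propositions $m_1,m_2,m_3$, and require for all $t,t'$:

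1. If $t$ has a result, then $m_1$ holds somewhere on $t$.
2. For $i\in\{2,3\}$, if $R_{1i}(t,t')$, then $m_i$ holds on $t'$ wherever $m_1$ holds on $t$.
3. If $R_{23}(t,t')$, then no position has both $m_2$ on $t$ and $m_3$ on $t'$.

These conditions are $\omega$-regular. A violation $(t_1,t_2,t_3)$ contradicts them at any position where $m_1$ holds on $t_1$.

Conversely, let $T$ satisfy transitivity, and enumerate $A^*F$ as $u_1,u_2,\dots$. At position $n$, set $m_1$ on exactly the traces that begin with $u_n$. Set $m_2$ and $m_3$ only where the second condition forces them. The relations $R_{hi}$ depend only on inputs and results. A failure of the third condition at position $n$ would therefore form a violation together with a trace beginning with $u_n$. ∎

For quorum intersection, liveness does not help. Here a standard fooling-set argument suffices.

**Theorem 5.** *For every $k\ge2$, $k$-wise quorum intersection has no $\omega$-regular lift of arity $k-1$.*

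*Proof.* Suppose that such a lift is given by a Büchi automaton with $N$ states. For $G\subseteq[m]^k$ and $(i,y)\in[k]\times[m]$, let $x^G_{i,y}$ be a binary word with one position for each $z\in[m]^k$. That position carries 1 exactly when $z\in G$ and $z_i=y$. Define
$$T_{G,G'}=\{\tau_i\,x^G_{i,y}\,x^{[m]^k\setminus G'}_{i,y}\,\#^\omega\mid(i,y)\in[k]\times[m]\}.$$
By Lemma 3, a violation consists of traces with indices $(1,z_1),\dots,(k,z_k)$. Their inputs have a common 1 exactly when $z\in G$ or $z\notin G'$. Hence $T_{G,G'}$ satisfies the policy if and only if $G'\subseteq G$.

For each $G$, take a member of the lift that projects to $T_{G,G}$, and choose from it one annotated trace per index. Fix an accepting run for every $(k-1)$-tuple of indices. Record the states of these runs just after the factors $x^G_{i,y}$. There are at most $N^{(km)^{k-1}}$ records, which is less than $2^{m^k}$ for large $m$.

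So two sets $G,G'$ with $G'\not\subseteq G$ have the same record. Joining the annotated prefixes for $G$ to the annotated suffixes for $G'$ gives a member of the lift. Its projection is the violating set $T_{G,G'}$, a contradiction. ∎

By Theorem 4, no argument that applies to all $\omega$-regular lifts can establish the lower bound of Theorem 3 for transitivity.

## VII. Related Work

Clarkson and Schneider [1] introduced $k$-safety. Finkbeiner, Haas, and Torfah [2] developed its automata theory, including minimal arity over a fixed alphabet. Self-composition [5] reduces $k$-safety to a trace property by replacing the system with a $k$-fold product, whereas a lift only annotates the existing traces. Cartesian Hoare logic [6] reasons directly about $k$ runs, with transitivity as a motivating example.

Auxiliary variables are a classical proof device [7]. For hyperproperties, prophecies have been used to resolve existential trace quantifiers [8], and HyperQPTL$^+$ [9] can quantify over annotations. We know of no earlier characterization of the arity that annotations can achieve, or of the resulting delay.

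The constructions in Section V adapt ideas from database theory. Reduction and tagging follow the homomorphism method of [4]. Cuts are multivalued dependencies [10] on a single coordinate. The blocks are analogous to the hinges of Gyssens, Jeavons, and Cohen [11], and Lemma 5 uses the bottom-up evaluation of Yannakakis [12]. Splitting a forbidden pattern at one element by means of a new unary predicate also appears in the work of Feder and Vardi [13]. Our contribution is the converse: for pointwise policies, no safety lift with subexponential detection time improves on these splittings.

Lemma 2 can be viewed as a statement about random subinstances of a constraint problem that is far from satisfiable. The closest result is the subsampling theorem of Barak, Hardt, Holenstein, and Steurer [14]. It covers the binary constraints that arise for $w=3$. For larger $w$, its density condition asks for many constraints through a tuple of several variables, which linear hypergraphs do not provide. Revealing random values to reduce correlations is the technique of Montanari [15] and of Raghavendra and Tan [16]. Our proof applies it to rare events, and must also keep the revealed values from making those events much rarer.

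## VIII. Conclusion

Auxiliary propositions reduce every $k$-safety hyperproperty to 2-safety if exponential delay is acceptable. For pointwise policies, the width is the exact threshold for avoiding that delay. At the width, a finite automaton detects violations immediately. Below it, every safety lift is exponentially late.

Theorem 2 applies beyond pointwise policies, but we have not classified arbitrary regular $k$-safety hyperproperties. We also leave open the least arity of an $\omega$-regular lift of a general pointwise policy. Finally, our lifts must work for all trace sets. Restricting attention to deterministic systems that terminate on every input may allow smaller arities.
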